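# On the Identification of Structural Models with an Infinite Past

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pearl's three inference rules are sound and complete for identifying causal effects in recursive models with finitely many variables. We study models in which the variables extend infinitely far into the past, and show that both properties fail. We then restore both. For stable models, a class that includes finite-state time series with strictly positive mechanisms, the three rules and one limit rule form a sound and complete calculus. An effect is identifiable exactly when the graph contains no hedge, finite or infinite. The limit rule must be iterated transfinitely: no calculus with finite derivations and Borel side conditions is sound and complete. Without any stability assumption, we prove that an effect is identifiable exactly when it is identifiable in some finite window with a confounded boundary. Finally, we construct two stationary, strictly positive models that have the same observed law but disagree on an effect which the finite theory identifies for every finite starting time.

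## 1 Introduction

Suppose that treatments $A_k$ and responses $B_k$ have always alternated, with $k$ counting backward from the present, according to the equations

$$B_k=A_{k+1}\oplus b_{k+1}\oplus b_k\qquad(k\ge0),\tag{1}$$

$$A_k=B_k\oplus a_k\oplus a_{k-1}\qquad(k\ge1).\tag{2}$$

Here $\oplus$ is addition modulo 2, and the disturbances $a_k,b_k$ are independent bits. They are fair, except that $a_0=0$ and $P(b_0=1)=1/4$. The graph consists of the chain $\cdots\to A_2\to B_1\to A_1\to B_0$ and the confounding arcs $A_{k+1}\leftrightarrow A_k$ and $B_{k+1}\leftrightarrow B_k$.

We want the effect of $X=A_1$ on $Y=B_0$. The set $W$ of all earlier variables blocks every back-door path. Rule 2 of [Pearl 2011, Theorem 1] would therefore give

$$P(y\mid\hat x,w)=P(y\mid x,w),\tag{3}$$

where the hat marks a variable held fixed by intervention.

Equation (3) is false. Equations (1)–(2) are solved by $B_k=a_k\oplus b_k$ and $A_k=a_{k-1}\oplus b_k$. In this solution all observed variables are independent and $Y=b_0$, so $P(Y=1\mid x,w)=1/4$. If $X$ is held at $x$, then $Y=x\oplus b_1\oplus b_0$. The fair bit $b_1$ is independent of $W$ and $b_0$, so $P(Y=1\mid\hat x,w)=1/2$. The two chains of arcs act as if they met at infinity. This is a causal version of a phenomenon known in filtering theory [Kaijser 1975, Baxendale et al. 2004].

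The example raises two questions. When are the rules valid for a process with no beginning, and which effects does the law of such a process determine?

For finite graphs both are settled. The rules are sound [Pearl 1995] and complete [Shpitser & Pearl 2006, Huang & Valtorta 2006], and the only obstruction to identification is a subgraph called a *hedge*. Completeness can fail when only some margins are supplied [Kivva et al. 2026], but we always supply the full observed law. For time series there are sufficient criteria [Eichler & Didelez 2010], Markov properties [Hochsprung et al. 2024], and methods for computing finite marginal graphs [Gerhardus et al. 2023]. The closest work is that of [Blondel et al. 2017] and [Jahn et al. 2025], who apply the finite identification algorithm to segments of a repeating graph. The latter bound the length of the segment that the algorithm needs.

We answer both questions for graphs with an infinite past, repeating or not. Theorems 1 and 2 give a sound and complete calculus for stable models, with the finite theory as a special case. Theorem 3 shows that derivations of finite length cannot replace it. Theorem 4 gives the complete criterion when stability is dropped. Theorem 5 shows that infinite hedges, which no finite segment contains, can obstruct identification even in stationary finite-state models.

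## 2 Computing Effects from an Infinite Past

### 2.1 Definitions and Notation

#### 2.1.1 Graphs and Theories

The observed variables are $V_1,V_2,\dots$, where a larger index means an earlier variable. The list may be finite. Each variable has a finite domain containing a *baseline* value, written 0. For $S\subseteq V$, we write $S_{\le n}$ and $S_{>n}$ for the parts of $S$ with indices at most $n$ and greater than $n$. We call $V_{\le n}$ a *window*.

The graph $G$ has arrows, directed from earlier to later variables, and bidirected arcs. Each node meets finitely many edges. The equations are

$$V_i=f_i(\mathbf{pa}_i,U_i),\tag{4}$$

where $\mathbf{pa}_i$ lists the parents of $V_i$ and $U_i$ is a finite list drawn from a family of independent disturbances. Two equations may share a disturbance only if their nodes are joined by an arc. A disturbance that enters just one equation is *private*.

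An infinite system can have several solutions, so we make the solution part of the specification.

**Definition 1** (*theory*) A theory for $G$ consists of equations (4) and a joint law of the variables and disturbances under which the equations hold almost surely. We require:

1. For each $n$, the disturbances that enter only equations of $V_{\le n}$ are independent of $V_{>n}$ and the remaining disturbances, taken jointly.
2. Every assignment to finitely many variables has positive probability.

The first condition says that the past does not anticipate future disturbances. The second is the usual positivity assumption.

#### 2.1.2 Control Queries and Identifiability

To hold a finite set $X$ at $x$, choose a window containing $X$. Keep the disturbances and the variables outside the window, replace the equations of $X$ by constants, and solve for the rest of the window. This defines $P(y\mid\hat x,w)$ for finite disjoint sets $X,Y,W$. The conditioning is legitimate because $P(w\mid\hat x)\ge P(x,w)>0$.

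**Definition 2** (*identifiability*) Let $X$ and $Y$ be finite and disjoint. The query $P(y\mid\hat x)$ is identifiable in a class of theories if any two members with the same domains and the same law of $V$ agree on it for all $x,y$.

The domains are not prescribed in advance. The counterexamples in Theorems 2 and 4 use four values per variable.

#### 2.1.3 Stability

A *history* is an assignment $v$ to all variables with only finitely many nonzero entries. In an expression such as $P(y\mid\hat x,w)$, the values $y,x,w$ are understood to be read from one history.

**Definition 3** (*stability*) A theory is stable if the following holds for every history $v$, finite set $Y$, and $\epsilon>0$. There is an $n$ such that

$$|P(y\mid\hat x,w)-P(y\mid\hat x',w')|<\epsilon$$

whenever the finite sets involved satisfy $X_{\le n}=X'_{\le n}$ and $W_{\le n}=W'_{\le n}$.

Thus it matters little whether remote variables are left alone, observed at baseline, or held at baseline. Equivalently, $P(y\mid\hat x,w)$ is uniformly continuous in $(X,W)$ for the product topology. It therefore extends uniquely to a continuous function of arbitrary disjoint sets $X,W\subseteq V\setminus Y$. This extension is what we mean by a *term* with infinite $X$ or $W$. The chain rule and summation over finitely many variables remain valid by continuity.

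Every finite theory is stable. So are two quite different kinds of infinite theory.

**Lemma 1** *Either of the following conditions implies stability.*

*(a) There are $\ell$ and $\delta>0$ such that every edge joins indices at most $\ell$ apart, and each equation produces each value with probability at least $\delta$, given its parents and shared disturbances.*

*(b) Almost surely $V$ is a history, and every history has positive probability.*

*Proof.* (a) We use the standard forgetting argument for hidden Markov chains [Cappé et al. 2005]. Fix finite $X,W$ and hold $X$ at $x$. Let $\Xi_m$ consist of $V_{m+1},\dots,V_{m+\ell}$ and the disturbances shared between $V_{\le m}$ and $V_{>m}$. By Definition 1, the sequence $\dots,\Xi_{2\ell},\Xi_\ell,\Xi_0$ is a Markov chain.

Consecutive states have no disturbance in common. Each transition therefore has a density in $[\delta^\ell,1]$ with respect to a measure that does not depend on the starting state. Conditioning on $w$ multiplies this density by a function of the arrival state and renormalizes it. So each conditioned transition dominates $\delta^\ell$ times a fixed probability measure, and contracts total variation by a factor $1-\delta^\ell$.

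Inside a window, the conditioned transitions depend only on the parts of $X,W$ in that window. The difference in Definition 3 thus decays geometrically in $n$.

(b) Take a window containing $Y$ and all nonzero entries of $v$. On the event $\{V_{>n}=0\}$, the actions outside the window change nothing and the observations outside it are true. Hence the numerators of the two conditional probabilities differ by at most $P(V_{>n}\ne0)$, and so do the denominators. This bound tends to zero, and both denominators are at least $P(V=v)>0$. $\square$

Condition (a) covers time-invariant finite-state models with strictly positive tables, for any choice of baseline. Condition (b) describes processes that leave their baseline at a random time in the past.

#### 2.1.4 Graphical Notions

We use $d$-separation in its ordinary sense, with finite paths. The graph $G_{\overline X}$ omits the arrows into $X$ and the arcs at $X$. The graph $G_{\underline X}$ omits the arrows out of $X$. The subgraph induced by $S$ is $G[S]$.

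A set is *c-connected* if any two of its nodes are joined by a finite path of arcs within the set. The maximal c-connected subsets of $S$ are its *c-components* [Tian & Pearl 2002].

### 2.2 A Calculus with Limits

**Theorem 1** *In every stable theory for $G$, the following rules hold for disjoint sets $X,Y,Z,W$, of which only $Y$ need be finite.*

**Rule 1**

$$P(y\mid\hat x,z,w)=P(y\mid\hat x,w)\quad\text{if }(Y\perp\!\!\!\perp Z\mid X,W)_{G_{\overline X}}.$$

**Rule 2**

$$P(y\mid\hat x,\hat z,w)=P(y\mid\hat x,z,w)\quad\text{if }(Y\perp\!\!\!\perp Z\mid X,W)_{G_{\overline X\underline Z}}.$$

**Rule 3**

$$P(y\mid\hat x,\hat z,w)=P(y\mid\hat x,w)\quad\text{if }(Y\perp\!\!\!\perp Z\mid X,W)_{G_{\overline X,\overline{Z(W)}}},$$

*where $Z(W)$ consists of the members of $Z$ with no descendant in $W$ in $G_{\overline X}$.*

**Rule 4**

$$P(y\mid\hat x,w)=\lim_{k\to\infty}P(y\mid\hat x_k,w_k)\quad\text{if }X_k\to X\text{ and }W_k\to W,$$

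*where sets converge when their indicator functions converge pointwise.*

*Proof.* Rule 4 is the continuity noted in Section 2.1.3.

For the other rules, intersect $Z$ and $W$ with a window containing $Y$, and add $V_{>n}$ to $X$. The window has finitely many outside parents. The resulting terms are therefore those of the finite theory on $G[V_{\le n}]$ obtained by substituting constants for these parents.

A path that is open in the relevant finite graph is also open in the corresponding infinite graph. Moreover, windows are closed under descendants, so the truncation does not change which nodes of the window belong to $Z(W)$. The hypothesis of the rule thus holds in the finite graph, and the finite theorem [Pearl 1995] equates the truncated terms. Now let $n\to\infty$ and apply Rule 4. $\square$

We shall use Rule 3 only when $Z$ contains no ancestor of $Y\cup W$ in $G_{\overline X}$. Its hypothesis is then automatic.

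**Definition 4** (*derivability*) The derivable terms form the smallest class that contains the finite hat-free terms and is closed under Rules 1–4 and the finite sums, products and quotients of probability calculus.

By induction, a derivable term has the same value in any two stable theories with the same observed law.

### 2.3 The Introductory Example Revisited

Take any stable theory for the graph of Eqs. (1)–(2). Rule 4 and the chain rule give

$$P(y\mid\hat x)=\lim_n\sum_{w_{\le n}}P(y\mid\hat x,w_{\le n},W_{>n}=0)\,P(w_{\le n}\mid\hat x,W_{>n}=0).$$

Rule 2 removes the hat from the first factor, and Rule 3 deletes $\hat x$ from the second. The effect is therefore identifiable among stable theories.

It is not identifiable among all theories. In the solution of Section 1, we may replace the equation for $Y$ by $Y=b_0$. This preserves the observed law and changes $P(Y=1\mid\hat x)$ from $1/2$ to $1/4$.

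## 3 Graphical Criteria for Identifiability

Fix finite disjoint sets $X,Y$. Let $D$ consist of $Y$ and the nodes that have a directed path to $Y$ avoiding $X$. The next definition extends that of [Shpitser & Pearl 2006].

**Definition 5** (*hedge*) A hedge for $P(y\mid\hat x)$ is a pair of nonempty c-connected sets $C\subseteq F$ such that:

1. $C$ is a finite subset of $D$;
2. every node of $F$ has a directed path to $C$ within $F$;
3. $F$ meets $X$.

The hedge is *infinite* if $F$ is infinite. Note that conditions 1 and 2 imply $F\subseteq D$ whenever condition 3 fails.

**Theorem 2** *The following are equivalent:*

*(i) $P(y\mid\hat x)$ is identifiable among stable theories;*

*(ii) $P(y\mid\hat x)$ is derivable;*

*(iii) $G$ contains no hedge for $P(y\mid\hat x)$, finite or infinite.*

We have seen that (ii) implies (i). Section 3.1 proves that (iii) implies (ii), and Section 3.2 proves that (i) implies (iii).

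### 3.1 Models without Hedges

Call $K\subseteq V$ *known* if $P(v_A\mid\hat v_{V\setminus K})$ is derivable for every finite $A\subseteq K$ and every history $v$. The set $V$ is known. By Rule 4, a limit of known sets is known. If $K$ is known, these terms remain derivable when conditioned on any further subset of $K$: use a quotient for finite subsets and Rule 4 for infinite ones.

A node $Z\in K$ is *fixable* if none of its proper descendants in $G[K]$ lies in its c-component of $K$. The notion and the finite case of the next lemma are from [Richardson et al. 2023], building on [Tian & Pearl 2002].

**Lemma 2** *If $K$ is known and $Z$ is fixable in $K$, then $K\setminus\{Z\}$ is known.*

*Proof.* Let $\Delta$ be the finite set of proper descendants of $Z$ in $G[K]$. Put $N=K\setminus(\Delta\cup\{Z\})$ and $R=V\setminus K$.

Suppose a path from $Z$ to $\Delta$ in $G_{\overline R\underline Z}$ is open given $R\cup N$, and stop it at its first node in $\Delta$. Its interior nodes must be colliders in $N$. No arrow leaves $Z$, and none leads from $\Delta$ to $N\cup\{Z\}$. The path therefore consists of arcs, contrary to fixability. So Rule 2 gives

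$$P(v_\Delta\mid\hat r,\hat z,v_N)=P(v_\Delta\mid\hat r,z,v_N).$$

Rule 3 gives

$$P(v_{N_{\le n}}\mid\hat r,\hat z,v_{N_{>n}})=P(v_{N_{\le n}}\mid\hat r,v_{N_{>n}}).$$

Both right sides are derivable. For finite $A\subseteq K\setminus\{Z\}$ and large $n$, multiplying and summing yields $P(v_A\mid\hat r,\hat z,v_{N_{>n}})$. Rule 4 then removes the observation of $N_{>n}$. $\square$

*Proof that (iii) implies (ii).* Let $S$ be a c-component of $D$, and let $C\subseteq S$ be finite, nonempty and c-connected. Starting from $V$, repeatedly remove a fixable node outside $C$, taking intersections at limit ordinals. The process ends at a countable ordinal. Every set it produces is known, by Lemma 2 at successor stages and Rule 4 at limit stages.

Let $F$ be the final set. Every node of $F\setminus C$ has a proper descendant in $G[F]$ that lies in its own c-component. Passing to this descendant lowers the index, so repeating the step eventually reaches $C$. Thus $F$ is c-connected and satisfies condition 2 of Definition 5. Since there is no hedge, $F\subseteq D$, and hence $C\subseteq F\subseteq S$. Letting $C$ increase to $S$ shows that $S$ is a limit of known sets. So $S$ is known.

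It remains to combine the components. For $V_i\in S$ we claim that

$$P(v_i\mid\hat v_{V\setminus D},v_{D_{>i}})=P(v_i\mid\hat v_{V\setminus S},v_{S_{>i}}).\tag{5}$$

Put $Z=(D\setminus S)_{>i}$. In $G[D]_{\underline Z}$, consider a path from $V_i$ to $Z$ that is open given $S_{>i}$. Its nodes are ancestors of $\{V_i\}\cup D_{>i}$, so they belong to that set. The edge by which it first enters $Z$ starts in $S$, and is neither an arc nor an arrow out of $Z$. It is therefore an arrow out of $S_{>i}$, whose tail blocks the path. This contradiction shows that Rule 2 places a hat on $Z$. Rule 3 then adds the actions on the rest of $D\setminus S$, proving (5).

Finally, Rules 3 and 4 and the chain rule give

$$P(y\mid\hat x)=P(y\mid\hat v_{V\setminus D})=\lim_n\sum_{v_{D_{\le n}\setminus Y}}\ \prod_{V_i\in D_{\le n}}P(v_i\mid\hat v_{V\setminus D},v_{D_{>i}}).$$

Every factor is derivable by (5). $\square$

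### 3.2 Models with Hedges

For a finite hedge, [Shpitser & Pearl 2006] place fair bits on the arcs and let the equations compute their parity. Infinitely many fair bits have no parity. We shall use increasingly rare bits instead, correlated in pairs so that the independence needed for the argument still holds exactly.

Let $(C,F)$ be a hedge, and identify nodes with their indices. For each $i\in F\setminus C$, choose a child $c(i)\in F$. Choose also an arc neighbor $\pi(i)\in F$ that is one step closer to $C$ along the arcs of $F$. Iterating either map leads to $C$.

Given independent pairs of bits $(u_i,g_i)$ for $i\in F\setminus C$, put

$$d_i=g_i\oplus\bigoplus_{\pi(j)=i}u_j,\qquad H=\bigoplus_{i\in F\setminus C}(u_i\oplus g_i),\qquad\beta=E(-1)^H.$$

Call the family *concealing* if almost surely only finitely many of its bits are nonzero, $\beta>0$, and $H$ is independent of the whole sequence $(d_i)$.

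**Lemma 3** *There is a concealing family in which each pair takes all four values with positive probability.*

*Proof.* Write $j\succ i$ if $i$ is among $\pi(j),\pi(\pi(j)),\dots$. List $F\setminus C$ in order of distance from $C$ along arcs; there are finitely many nodes at each distance. Assign $\eta=1/2$ to the first node, and follow each value $\eta$ by $\eta^2/8$. Then $\sum_i\eta_i<\infty$ and $\sum_{j\succ i}\eta_j\le\eta_i^2/4$. Put

$$\lambda_i=1-\eta_i,\qquad\psi_i=\prod_{j\succ i}\lambda_j,$$

so that $1-\psi_i^2\le\eta_i^2/2$. With $e_i=u_i\oplus g_i$, specify the law of $(g_i,e_i)$ by

$$E(-1)^{g_i}=E(-1)^{e_i}=\lambda_i,\qquad E(-1)^{g_i+e_i}=\lambda_i^2\psi_i^2.\tag{6}$$

The value $(0,0)$ has probability $(1+2\lambda_i+\lambda_i^2\psi_i^2)/4$. The values $(0,1)$ and $(1,0)$ each have probability $(1-\lambda_i^2\psi_i^2)/4$. The value $(1,1)$ has probability $(\eta_i^2-\lambda_i^2(1-\psi_i^2))/4$. All are positive. By the Borel–Cantelli lemma only finitely many bits are nonzero, and $\beta=\prod_i\lambda_i>0$.

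To prove independence, set

$$t_i=d_i\oplus\bigoplus_{j\succ i}d_j=g_i\oplus\bigoplus_{j\succ i}e_j.$$

These bits determine the $d_i$, since $d_i=t_i\oplus\bigoplus_{\pi(j)=i}t_j$. Fix a finite $A\subseteq F\setminus C$ and $s\in\{0,1\}$. Let $k(j)$ be the number of $i\in A$ with $j\succ i$, and let $o(j)$ be $k(j)+s$ modulo 2. By (6),

$$E(-1)^{sH+\sum_{i\in A}t_i}=\prod_{i\in A}\lambda_i\;\prod_j\lambda_j^{o(j)}\;\prod_{i\in A}\psi_i^{2o(i)}.$$

For fixed $j$, the nodes $i\in A$ with $j\succ i$ have $k(i)=0,1,\dots,k(j)-1$. Exactly $\lfloor(k(j)+s)/2\rfloor$ of them have $o(i)=1$. The last two products therefore contain $\lambda_j$ with total exponent $k(j)+s$, and

$$E(-1)^{sH+\sum_{i\in A}t_i}=\beta^s\prod_{i\in A}\lambda_i\prod_j\lambda_j^{k(j)}.$$

This factorization for every $A$ says that $H$ is independent of $(t_i)$. $\square$

We now build two theories from a concealing family. Each variable is a pair of bits $V_i=(M_i,N_i)$, with baseline $(0,0)$. The disturbances are as follows.

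- The bit $u_i$ is placed on the arc between $i$ and $\pi(i)$. Node $i$ draws $g_i$ from $u_i$ by private randomness.
- Fair bits are placed on a spanning tree of arcs of $C$. If $r_i$ is the parity of those at $i$, then $(r_i)_{i\in C}$ is uniform on the vectors of even parity.
- Every node has private bits $\zeta_i,\zeta_i'$, each equal to 1 with probability $2^{-i-2}$.

For $i\in F$ let

$$h_i=\bigoplus_{\pi(j)=i}u_j\ \oplus\bigoplus_{c(j)=i}M_j.$$

The first theory has the equations

$$M_i=\begin{cases}g_i\oplus h_i&i\in F\setminus C,\\ h_i\oplus r_i\oplus\zeta_i&i\in C,\\ \zeta_i&i\notin F.\end{cases}\tag{7}$$

On $F\setminus C$ we take the solution in which $M_i$ is the parity of the $d_j$ over all $j$ whose $c$-path contains $i$, including $j=i$. Then $\bigoplus_{i\in C}h_i=H$.

The second bits carry information from $C$ to $Y$. Choose a child $c'(j)\in D$ for each $j\in D\setminus Y$. Let $J$ be the finite set of nodes on the resulting paths from $C$ to $Y$. Put

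$$N_i=\zeta_i'\oplus\mathbf 1[i\in C]\,M_i\oplus\bigoplus_{j\in J\setminus Y,\ c'(j)=i}N_j.\tag{8}$$

The second theory differs only in the middle line of (7). There $h_i$ is replaced by 0 at all nodes of $C$ but one. At the remaining node it is replaced by a new private bit with the law of $H$.

In both theories each variable is a function of the disturbances of its ancestors, so condition 1 of Definition 1 holds. We check positivity separately in each application.

**Lemma 4** *The two theories have the same observed law. For some $x$, their values of $E[(-1)^{\sum_{i\in J\cap Y}N_i}\mid\hat x]$ differ by at least $\beta/4$.*

*Proof.* Because $(r_i)$ is uniform on the even vectors, the conditional law of $M_C$ given $(h_i)_{i\in C}$ and $M_{F\setminus C}$ depends only on $H$. The bit $H$ is independent of $M_{F\setminus C}$, which is a function of $(d_i)$. So the first bits have the same joint law in both theories. The second bits are obtained from them by the same rule (8).

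Since $C$ and $J$ avoid $X$, the identity

$$\bigoplus_{i\in J\cap Y}N_i=\bigoplus_{i\in C}h_i\oplus\bigoplus_{i\in C}\zeta_i\oplus\bigoplus_{i\in J}\zeta'_i$$

holds in the first theory under every action on $X$. The private bits contribute a factor $\gamma\ge1/4$ to the expectation, because $\prod_{i\ge1}(1-2^{-i-1})\ge1/2$. In the second theory the expectation is accordingly $\beta\gamma$ for every $x$.

Take the node of $F\cap X$ with the smallest index. Its $c$-path to $C$ meets no other node of $X$. In the first theory, flipping the first bit imposed on this node flips $\bigoplus_{i\in C}h_i$, and so reverses the sign of the expectation. For some $x$ that expectation is therefore at most zero. $\square$

*Proof that (i) implies (iii).* Given a hedge, use the family of Lemma 3. Almost surely only finitely many of the bits $u_i,g_i,\zeta_i,\zeta_i'$ are nonzero. Each node has finitely many descendants, so $V$ is a history.

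Conversely, any history is produced in the first theory by setting all arc bits to zero and setting finitely many of the $g_i,\zeta_i,\zeta_i'$ to one. This event has positive probability. Both theories are thus positive, and stable by Lemma 1(b). By Lemma 4, the query is not identifiable. $\square$

### 3.3 The Need for Transfinite Derivations

One might hope to replace the transfinite process of Section 3.1 by finitely many steps applied to well-chosen infinite sets. We show that this cannot be done, even with additional rules.

Fix four-valued domains, and regard a graph as a point of Cantor space by listing its edges. Call a calculus *Borel* if its derivations can be coded by real numbers so that "$d$ is a correct reduction of the query in $G$" is a Borel condition on $(G,d)$.

Finite derivations by Rules 1–3 and probability calculus, with arbitrary infinite sets as arguments, form a Borel calculus. Indeed, $d$-separation is a Borel condition on the graph and the sets. The same is true of derivations by Rules 1–4 whose lines are indexed by one fixed countable ordinal.

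**Theorem 3** *No Borel calculus is both sound and complete for identification among stable theories. This holds even for singleton $X,Y$ and graphs of degree at most seven.*

*Proof.* Let $\tau$ be a tree of finite sequences of natural numbers. We construct a graph $G_\tau$.

Enumerate all nonempty finite sequences as $s_1,s_2,\dots$, and write $si$ for $s$ followed by $i$. In order of increasing index, the nodes are $Y$, then $X=Z_\emptyset$, then the blocks $B_k,R_{s_k},Z_{s_k},W_{s_k}$ for $k\ge1$. The arrows are

$$B_{k+1}\to B_k,\quad B_1\to X\to Y,\quad W_{s_k}\to Z_{s_k}\to B_k,\quad R_{s_k}\to B_k.$$

The arcs are

$$Y\leftrightarrow B_1,\quad B_k\leftrightarrow B_{k+1},\quad Z_s\leftrightarrow R_{s0},\quad R_{si}\leftrightarrow R_{s(i+1)},\quad R_{si}\leftrightarrow W_{si}$$

for all $k,s,i$, together with $W_{s_k}\leftrightarrow B_k$ whenever $s_k\in\tau$. All degrees are at most seven, and $D=\{Y\}$.

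Suppose a hedge contains $Z_s$. A path of arcs from $Z_s$ to $Y$ must leave the set $\{Z_s\}\cup\{R_{si},W_{si}:i\ge0\}$. It can do so only at a node $W_{si}$ with $si\in\tau$. The hedge then contains $Z_{si}$, the only child of that node. Starting from $Z_\emptyset=X$, we obtain an infinite branch of $\tau$.

Conversely, take an infinite branch. Let $F$ contain $Y$, all the $B_k$, and the nodes $Z_s,W_s,R_{s0},R_{s1},\dots$ for each initial segment $s$ of the branch (there is no $W_\emptyset$). Then $(\{Y\},F)$ is a hedge.

By Theorem 2, the query is identifiable in $G_\tau$ exactly when $\tau$ has no infinite branch. The map $\tau\mapsto G_\tau$ is continuous. A sound and complete Borel calculus would make the set of such trees the projection of a Borel set, hence analytic. But the set of trees with no infinite branch is complete coanalytic, and so is not analytic [Kechris 1995, Section 27]. $\square$

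In particular, Rules 1–3 are incomplete, and no countable ordinal bounds the lengths of the derivations in Theorem 2.

### 3.4 Identification without Stability

A node of $V_{\le n}$ is a *boundary node* if an edge joins it to $V_{>n}$. Let $G^{(n)}$ be $G[V_{\le n}]$ with an arc between every two boundary nodes.

**Theorem 4** *The query $P(y\mid\hat x)$ is identifiable among all theories if and only if $G^{(n)}$ has no hedge for some window containing $X\cup Y$. In that case Rules 1–3, applied in $G^{(n)}$, reduce it to a finite expression in $P(v_1,\dots,v_n)$.*

*Proof.* Merge $V_{>n}$ and all disturbances of its equations into a single disturbance. Inside the window, this disturbance enters only boundary equations. By Definition 1 it is independent of the other disturbances. Every theory thus restricts to a finite theory for $G^{(n)}$ with the same value of the query. Sufficiency follows from the finite case of Theorem 2, in which Rule 4 is not needed.

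Now suppose that every such $G^{(n)}$ has a hedge. Apply the construction (7)–(8) in $G^{(n)}$, with fair bits $u_i$ and $g_i=u_i\oplus\zeta_i$. For fixed $(\zeta_i)$, the map $(u_i)\mapsto(d_i)$ is triangular and bijective. Hence $(d_i)$ is independent of $H=\bigoplus_{i\in F\setminus C}\zeta_i$, and the family is concealing with $\beta\ge1/2$.

Lemma 4 gives two theories with the same observed law and a gap of at least $1/8$. Every observed bit has its own private noise, so for $m\le n$,

$$P(v_1,\dots,v_m)\ge\prod_{i\le m}4^{-i-2}.\tag{9}$$

Extend these laws by setting $V_{>n}=0$ and supplying unused disturbance bits on the remaining nodes and arcs of $G$. Each fixed node is a boundary node for only finitely many $n$. For larger $n$, its equation respects $G$ and is one of finitely many possibilities. A diagonal argument therefore gives a subsequence along which:

1. each equation of each theory is eventually constant;
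2. the value $x$ and the set $J\cap Y$ in Lemma 4 are constant;
3. the joint laws of the variables and the disturbances on $G$ converge on every finite set of coordinates.

The limiting laws satisfy the limiting equations. Independence of the disturbances, condition 1 of Definition 1, the bound (9), and equality of the observed laws are all expressed by closed conditions on finite-dimensional laws. They pass to the limit. So does the gap, because the response of $Y$ to $x$ is a function of finitely many variables and disturbances, and is eventually the same function. The limits are two theories witnessing nonidentifiability. $\square$

### 3.5 A Stationary Model with Only Infinite Hedges

The theories of Section 3.2 are not stationary. We now show that infinite hedges matter for stationary processes too. Let $G^*$ have the edges

$$Z_{k+1}\to W_k\to Z_k,\quad Z_{k+1}\to Z_k,\quad W_{k+1}\leftrightarrow W_k,\quad W_{k+1}\leftrightarrow Z_k\qquad(k\ge1),$$

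and take $X=\{Z_2\}$ and $Y=\{W_1,Z_1\}$.

A hedge containing $Z_k$ contains its only arc neighbor $W_{k+1}$, and hence that node's only child $Z_{k+1}$. So there is no finite hedge. If the process is started at any finite time, by deleting all earlier nodes, the effect is identifiable.

**Theorem 5** *There are two time-invariant theories for $G^*$, both satisfying Lemma 1(a), that have the same stationary observed law and different values of $P(y\mid\hat x)$.*

Nested identification formulas can amplify small perturbations [Schulman & Srivastava 2016]. Our proof uses an amplification of this kind to let a hidden difference between two theories reproduce itself exactly at every step.

**Lemma 5** *For $\theta\in\{0,1\}$ there are a law $\nu_\theta$ on $\{-1,0,1\}$ and a mechanism of the following form. Its inputs are a pair $T=(T_0,T_1)$ of independent draws from $\nu_\theta$ and an independent finite-valued variable $\Lambda=(a,b)$, where $a$ and $b$ are independent. Using strictly positive tables and separate private randomness, it draws a finite-valued $W$ from $(b,T)$, a bit $Z$ from $(a,W)$, and $T'$ from $\Lambda$. Moreover:*

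1. *$T'$ has law $\nu_\theta$;*
2. *the conditional law $\Gamma$ of $O=(W,Z,T_Z)$ given $T'$ is strictly positive and does not depend on $\theta$;*
3. *the law of $(W,Z)$ depends on $\theta$.*

*Proof.* Put $p=1/200$, $\nu_0(\pm1)=p$, and $\nu_\theta(h)=\nu_0(h)(1+\theta th)$. We choose, in this order, a small $t>0$, a large integer $m$, a small $\kappa>0$, and a small $\epsilon>0$.

**Step 1, the report.** A *report* is a pair $(j,\sigma)\in\{0,1\}\times\{-1,1\}$. Define a channel $f$ from inputs $h=(h_0,h_1)$ to reports. If exactly one coordinate $h_j$ is nonzero, it returns $(j,h_j)$ with probability $4/5$ and a uniform report otherwise. On all other inputs it returns a uniform report. Prescribe the joint law

$$P_\theta(h,j,\sigma)=\nu_0(h_0)\nu_0(h_1)\Big[f(j,\sigma\mid h)+\theta t\sigma(\mathbf 1[h_j=\sigma]-p)+\tfrac14\theta t^2h_0h_1\Big].\tag{10}$$

This is positive for small $t$. Summing over reports gives $\nu_\theta(h_0)\nu_\theta(h_1)$, as required. Summing over $h_j$ removes all dependence on $\theta$.

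A value $w$ of $W$ is a report together with a label in $\{1,\dots,m\}$. Let $b$ be a random function on the nine inputs, with independent values. The report in $b(h)$ has its conditional law under (10), and the label is independent and uniform. Set $W=b(T)$.

Let $a$ equal each value $w=(j,\sigma,\text{label})$ with probability $\kappa(1-\frac34\theta t\sigma)$, and otherwise equal a symbol $*$. When $W$ has report $(j,\sigma)$, set $Z=j$ if $a=W$, and $Z=1-j$ if not. Call the corresponding values of $O$ *exceptional* and *regular*.

**Step 2, the likelihood ratios.** Define $\xi$ by

$$P_1(O=o)=P_0(O=o)(1+t\xi(o)).$$

On regular values, $\xi\to0$ as $\kappa\to0$.

For an exceptional value with $T_j=h_j$, let $\bar f$ be the $\nu_0$-average of $f(j,\sigma\mid h)$ over $h_{1-j}$. Then

$$1+t\xi(o)=\Big(1+t\sigma\frac{\mathbf 1[h_j=\sigma]-p}{\bar f}\Big)\Big(1-\tfrac34t\sigma\Big).$$

We have $\bar f\ge2/3$ if $h_j=\sigma$, and $\bar f\ge1/20$ always. Hence $|\xi|\le0.85+O(t)<0.9$, whatever $m$ and $\kappa$ are. Also $E_0\xi=0$, and $E_0|\xi|\to0$ as $\kappa\to0$.

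**Step 3, the required joint law.** For $s=\pm1$ put

$$q_s(o)=\max(s\xi(o),0)+p-\tfrac12E_0|\xi|,\qquad q_0=1-q_1-q_{-1}.$$

Then $E_0q_s=\nu_0(s)$ and $q_1-q_{-1}=\xi$. For small $\kappa$, all three functions are at least $p/2$. Consequently

$$P_0(o)\,q_s(o)\,(1+\theta ts)\tag{11}$$

is a joint law with margins $P_\theta(o)$ and $\nu_\theta(s)$. Its conditional law of $o$ given $s$ is positive and free of $\theta$.

Let $\rho_\theta(s\mid o)$ be its other conditional law. For small $t$ this is at least $p/4$, and on regular values it tends to $\nu_\theta$ as $\kappa\to0$. Properties 1 and 2 follow once we find a positive channel $\phi_\theta$ from $\Lambda$ to $T'$ satisfying

$$E_\theta[\phi_\theta(s\mid\Lambda)\mid O=o]=\rho_\theta(s\mid o)\quad\text{for all }o,s.\tag{12}$$

Only $s=\pm1$ need be solved for, since $s=0$ follows by normalization.

**Step 4, solving (12).** The functions $P_\theta(O=o\mid\Lambda)$ are linearly independent. To see this, suppose $\sum_o\alpha(o)P_\theta(o\mid\Lambda)=0$ identically. Take $a=*$ and change $b$ at a single input $h$. This shows that $\alpha(w,1-j,h_{1-j})$ is the same for all $w$, with $j$ read from $w$. Since $h_0,h_1$ are arbitrary, $\alpha$ is constant on regular values, and the constant must be zero. Now take $a=w$, with $b$ equal to $w$ at just one input. This shows that $\alpha$ also vanishes on exceptional values.

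Thus (12) has full row rank. The same argument shows that its regular rows have full rank on the columns with $a=*$, also when $\kappa=0$.

For $a=w=(j,\sigma,\text{label})$, let $\phi_\theta$ depend on $b$ through a guess of $T_j$. The guess is $h_j$ if $b^{-1}(w)=\{h\}$, and 0 otherwise. Given an exceptional value with $W=w$, the guess is correct with probability at least $1-8/m$. The three exceptional equations for $w$ therefore have a stochastic matrix within $16/m$ of the identity, in the maximum row-sum norm. Choose $m$ so large that its inverse is within $p/8$ of the identity. The solution is then a channel with entries at least $p/8$.

It remains to choose $\phi_\theta$ on $a=*$, which does not affect the exceptional equations. As $\kappa\to0$, the regular equations converge to a system of full row rank that has the positive solution $\phi_\theta=\nu_\theta$. They therefore have a positive solution for small $\kappa$.

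**Step 5, positivity.** With private probability $\epsilon$, replace $W$ by a uniform value before $Z$ is drawn. Do the same independently for $Z$. The law of $(\Lambda,O)$ varies continuously in $\epsilon$, and so do $\xi$, (11) and (12). By full row rank, a positive solution of (12) persists for small $\epsilon$.

At $\epsilon=0$, we have $P_\theta(W=w,Z=j)=P_0(W=w)\,\kappa(1-\frac34\theta t\sigma)$. Property 3 therefore holds for small $\epsilon$ as well. $\square$

*Proof of Theorem 5.* Fix $\theta$. At each level $k\ge0$, take two independent copies $(\Lambda_{k,u},T_{k,u})$, $u\in\{0,1\}$, of $(\Lambda,T')$. Different levels are independent. For $k\ge1$, generate $(W_k,Z_k)$ by the mechanism of Lemma 5 with inputs

$$T=(T_{k-1,0},T_{k-1,1}),\qquad\Lambda=\Lambda_{k,Z_{k+1}},$$

counting its private randomness as part of level $k$.

The copies of $b$ at level $k$ are used only by $W_k$ and $W_{k+1}$. Those of $a$ are used only by $Z_k$ and $W_{k+1}$. The equations thus respect $G^*$, are time-invariant, and satisfy Lemma 1(a). Almost surely, infinitely many $Z_k$ are overwritten by private noise. The equations therefore have a unique solution, which is stationary. In it, $Z_{k+1}$ is a function of $(T_{k,0},T_{k,1})$ and the levels above $k$.

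Put $O_k=(W_k,Z_k,T_{k-1,Z_k})$. Suppose we hold $Z_{k+1}$ at $u$ and condition on $(T_{k,0},T_{k,1})$. We claim that $O_k,\dots,O_1$ is then a Markov chain in which $O_k$ is drawn from $\Gamma(\cdot\mid T_{k,u})$, and each later state is drawn from $\Gamma$ given the last coordinate of its predecessor.

The unused copy $T_{k,1-u}$ is independent of everything involved, and Lemma 5 gives the law of $O_k$. The lower levels enter $O_k$ only through $(T_{k-1,0},T_{k-1,1})$. Given that pair and level $k$, the induction hypothesis describes the rest of the sequence, and its law depends only on $T_{k-1,Z_k}$. This proves the claim.

Given $(T_{k,0},T_{k,1})$, the natural value of $Z_{k+1}$ is independent of levels $0,\dots,k$. So without intervention, too, the sequence follows the kernel $\Gamma$ from some initial law. The kernel is strictly positive and $k$ is arbitrary, so the sequence has the unique stationary law of $\Gamma$. This law does not depend on $\theta$.

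When $Z_2$ is held fixed, however, $(W_1,Z_1)$ has the law of $(W,Z)$ in Lemma 5. That law does depend on $\theta$. $\square$

## 4 Extensions and Limitations

Although Theorem 3 excludes a finite method for general graphs, both criteria are decidable for repeating graphs. Call $G$ *periodic* if shifting both endpoints by a fixed number of places preserves the presence or absence of each edge. Such a graph has a finite description.

**Corollary 1** *For periodic graphs, identifiability among stable theories and identifiability among all theories are both decidable.*

*Proof.* The edge relations are definable in the monadic second-order theory of the natural numbers with successor. So are finiteness and the existence of a path within a set. The criteria of Theorems 2 and 4 are therefore sentences of that theory, which is decidable [Büchi 1962]. $\square$

Three limitations should be kept in view. First, completeness is always relative to a class of theories. The criterion of Theorem 2 remains sufficient if the investigator assumes time-invariant equations satisfying Lemma 1(a). We have not proved it necessary in that smaller class. Theorem 5 shows only that infinite hedges cannot be ignored there.

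Second, the domains and the sets $X,Y$ in a query are finite. Continuous variables would require attention to versions of conditional distributions.

Third, stability supplies limits without rates. A derivation that uses Rule 4 determines the effect from the observed law, but does not say how long a record is needed to estimate it.
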